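# A necessary and sufficient condition for the Wilks phenomenon of generalized fractional Bayes factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Xu (2020) proved that the generalized fractional Bayes factor has a chi-squared limit in regular parametric models. We determine exactly when this conclusion holds for a general dominated model and a general pair of priors, assuming only a Lindeberg condition and a doubling condition on the null prior. The limit is chi-squared with $q$ degrees of freedom for all powers in $(0,1)$ if and only if, in the Hellinger geometry at the true distribution, the alternative prior is asymptotically the orthogonal product of the null prior and $q$-dimensional Lebesgue measure. No smoothness, identifiability or compactness is required, and the null model may be singular. We also obtain the local power and treat vanishing powers. For testing one normal component against two, with all five parameters unknown and a Beta$(\alpha,\alpha)$ prior on the weight, the Wilks phenomenon holds if and only if $\alpha\ge1$, and it then has one degree of freedom.

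*Key words:* fractional Bayes factor, Hellinger distance, mixture model, power posterior, singular model.

## 1 Introduction

In a regular model, the likelihood ratio statistic is asymptotically chi-squared (Wilks, 1938). At a boundary or singular point, its limit depends on the local geometry of the model (Chernoff, 1954; Drton, 2009). For normal mixtures with unknown variances, the statistic is infinite.

One remedy is to integrate powers of the likelihood, as in the posterior Bayes factor of Aitkin (1991) and the fractional Bayes factor of O'Hagan (1995). Wang and Xu (2020) studied a family $\Lambda_{a,b}$ containing both. Their main result, Theorem 2, gives a chi-squared limit under three conditions: a uniform quadratic expansion of the log-likelihood with nonsingular information, continuous positive prior densities, and $\sqrt n$-consistent power posteriors. By separate calculations, they obtained chi-squared limits in two mixture problems with a simple null hypothesis. Thus regularity is sufficient but not necessary.

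We replace regularity by a condition that is necessary and sufficient (Theorem 1). It is deterministic, involves only the Hellinger geometry of the two priors, and identifies the degrees of freedom. Under this condition we extend all three parts of the theorem of Wang and Xu (Theorem 2). We then settle the Wilks phenomenon for two classes of mixture problems, in which the likelihood can be unbounded and the parameters unidentifiable at the same time. We also give an example with a singular null model.

The closest general theory is that of Watanabe (2009, 2013). He proved that the centered log marginal likelihood of a singular model converges in law, for a compact parameter set and an $L^s$-valued analytic log-likelihood ratio. That result does not say when a chi-squared law arises. Kariya and Watanabe (2018) found limits of Bayes factors for normal mixtures with one known component and priors shrinking with $n$. Ray et al. (2026) treat vanishing powers in regular models. We know of no earlier converse of the kind proved here.

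Several of our tools are known. Lemma 1 is Le Cam's expansion. The control of fractional likelihoods by Hellinger integrals comes from Walker and Hjort (2001) and Bhattacharya et al. (2019), and was also used by Wang and Xu. The limit in Lemma 2 has the form found by Dovbysh and Sudakov (1982). Lemma 3 passes from finite-dimensional laws to integrals in the spirit of Cremers and Kadelka (1986). The main new step is the rigidity result, Lemma 4.

Section 2 states the general results, Section 3 gives the examples, and Section 4 discusses what remains open. The proofs are in the appendices.

## 2 Wilks phenomenon of Bayes factors

Let $X_1,\dots,X_n$ be iid observations in a standard measurable space with a $\sigma$-finite measure $\mu$. Let $\{p_\theta:\theta\in\Theta\}$ be a jointly measurable family of densities, indexed by any measurable space. The priors $\Pi$ and $\Pi_0$ under the alternative and the null hypothesis are $\sigma$-finite measures on $\Theta$. Under the null hypothesis the data have law $P_0$ and density $p_0$. Probability statements about the data refer to $P_0$ unless another law is named.

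Put $\ell_n(\theta)=\sum_i\log\{p_\theta(X_i)/p_0(X_i)\}$. For $a>b>0$ and a real $q>0$, define
$$
\mathrm{BF}_t=\frac{\int e^{t\ell_n}\,d\Pi}{\int e^{t\ell_n}\,d\Pi_0},\qquad
\Lambda_{a,b}=\frac{\mathrm{BF}_a}{\mathrm{BF}_b},\qquad
T_{a,b}=\frac{2\log\Lambda_{a,b}+q\log(a/b)}{a-b}.
$$
The density $p_0$ cancels in these ratios. We set $T_{a,b}=\infty$ if one of the integrals is zero or infinite. We say that the *Wilks phenomenon holds with $q$ degrees of freedom* if
$$
T_{a,b}\rightsquigarrow\chi^2(q)\quad\text{for all fixed }0<b<a<1 .
$$

Let $\mathcal H=L^2(\mu)$, with norm $\|\cdot\|$. Write
$$
g_\theta=2(\sqrt{p_\theta}-\sqrt{p_0}),\qquad D(\theta)=-8\log\int\sqrt{p_\theta p_0}\,d\mu=-8\log(1-\|g_\theta\|^2/8).
$$
Then $D\ge\|g_\theta\|^2$, and the two are equivalent when small. For real $s>0$ let
$$
z(s)=\int e^{-sD/2}\,d\Pi,\qquad dQ_s=e^{-sD/2}\,d\Pi/z(s).
$$
Define $z_0$ and $Q_s^0$ from $\Pi_0$ in the same way. Call $z$ *doubling* if $\limsup_{s\to\infty}z(s)/z(2s)<\infty$.

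**Assumption 1.** *For large $s$, both $z(s)$ and $z_0(s)$ are finite and positive. The function $z_0$ is doubling.*

**Assumption 2.** *For every $\epsilon>0$, as $s\to\infty$,*
$$
s\int_{\{|g_\theta|>\epsilon\sqrt{p_0}\}}g_\theta^2\,d\mu\to0\quad\text{in }Q_s\text{-probability and in }Q_s^0\text{-probability}.
$$

Doubling is automatic for a simple null hypothesis, and holds whenever $z_0(s)\asymp s^{-\lambda}(\log s)^m$. Assumption 2 is a Lindeberg condition. It says that, for a typical $\theta$, no single observation has a noticeable effect on the likelihood ratio.

Let $h_s$ and $h_s^0$ denote the random element $\sqrt s\,g_\theta$ of $\mathcal H$ when $\theta\sim Q_s$ and $\theta\sim Q_s^0$, respectively. Let $d_{BL}$ be the bounded Lipschitz distance between the laws of two random vectors.

**Definition.** The priors *split with $q$ degrees of freedom* if $q$ is an integer and there are orthogonal projections $J_n$ of rank $q$ on $\mathcal H$ such that $\|J_nh_n^0\|\to0$ in probability and
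$$
\sup_{\|u\|\le1}d_{BL}\Big\{\big(\langle h_n,u\rangle,\|h_n\|\big),\ \big(\langle h_n^0+N_n,u\rangle,\|h_n^0+N_n\|\big)\Big\}\to0. \tag{1}
$$
Here $N_n$ is standard normal on the range of $J_n$ and independent of $h_n^0$.

Since $Q_n$ is the prior multiplied by a Gaussian weight, splitting means that $\Pi$ looks locally like $\Pi_0$ times Lebesgue measure in $q$ orthogonal directions. These directions may change with $n$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $q>0$. The Wilks phenomenon holds with $q$ degrees of freedom if and only if the priors split with $q$ degrees of freedom.*

We turn to other powers and to local alternatives. The power posterior of order $t$ is the probability measure proportional to $e^{t\ell_n}$ times the prior. Call a fixed $t>0$ *admissible* if, for both priors, it exists with probability tending to one, and its mass on $\{nD>M_n\}\cup\{\ell_n>M_n\}$ is $o_P(1)$ for every $M_n\to\infty$.

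**Proposition 1.** *Suppose Assumptions 1 and 2 hold and $z$ is doubling, as is the case when the priors split. Then every $t\in(0,1)$ is admissible. The power $t=1$ is admissible if both posteriors exist with probability tending to one and give mass $o_P(1)$ to $\{nD>M_n\}$ for every $M_n\to\infty$.*

Call a sequence of laws $P_n$ with densities $p_n$ *local* if $u_n=2\sqrt n(\sqrt{p_n}-\sqrt{p_0})$ is bounded in $\mathcal H$ and $\int_{\{|u_n|>\epsilon\sqrt{np_0}\}}u_n^2\,d\mu\to0$ for every $\epsilon>0$. These laws need not belong to the model. Let $D_{1-t}(\theta)=-t^{-1}\log\int p_0^{1-t}p_\theta^t\,d\mu$ be the Rényi divergence and $D_1(\theta)=\int p_0\log(p_0/p_\theta)\,d\mu$. Finally, put
$$
\kappa(s)=s^{q/2}z(s)/z_0(s).
$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, the priors split with $q$ degrees of freedom, and $a$ is admissible. Let $P_n$ be a local sequence with $\|J_nu_n\|^2\to\delta$. The following limits hold when the data are drawn from $P_n$.*

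*(a) If $b<a$ is fixed and admissible, then $T_{a,b}\rightsquigarrow\chi^2(q,\delta)$.*

*(b) Let $b\to0$ and $nb\to\infty$. Suppose $s(D_1-D/2)\to0$ in $Q_s$- and $Q_s^0$-probability. Then*
$$
T_{a,b}-\frac2{a-b}\log\frac{\kappa(n)}{\kappa(nb)}\rightsquigarrow\chi^2(q,\delta).
$$
*In particular, $T_{a,b}\rightsquigarrow\chi^2(q,\delta)$ if and only if $\kappa(nb)/\kappa(n)\to1$.*

*(c) Let $nb\to b^*\in(0,\infty)$. Suppose both priors charge $\{D_1<\infty\}$, and $\int e^{-cD_{1-t}}\,d(\Pi+\Pi_0)<\infty$ for some $c\in(0,b^*)$ and $t\in(0,1)$. Then*
$$
2\log\Lambda_{a,b}+q\log(an)-2\log\kappa(n)\rightsquigarrow a\chi^2(q,\delta)-2\log\frac{\int e^{-b^*D_1}d\Pi}{\int e^{-b^*D_1}d\Pi_0}.
$$

**Remark 1.** The range $a<1$ in Theorem 1 cannot be extended to $a=1$. To see this, we adapt an example of Barron et al. (1999). Take the simple null $p_0=1$ on $[0,1]$. Start from the uniform prior on the densities $1+\theta(2x-1)$, $|\theta|<1$, and add $\sum_jj^{-2}\Pi^{(j)}$. A draw from $\Pi^{(j)}$ divides $[0,1]$ into $2^j$ equal cells and, independently in each cell, puts density 2 on a uniformly chosen half.

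All added densities have $D=4\log2$. Hence both assumptions hold, and the priors split with $q=1$. If the observations lie in distinct cells, then $\int e^{\ell_n}d\Pi^{(j)}=1$. Taking $j=\lceil3\log_2n\rceil$ gives $\mathrm{BF}_1\ge j^{-2}$ with probability tending to one. Since $\mathrm{BF}_b=O_P(n^{-1/2})$ for $b<1$, we get $T_{1,b}\to\infty$.

## 3 Examples

### 3.1 Regular models

Let $\theta=(\nu,\xi)$ be Euclidean with $\xi\in\mathbb R^q$, and test $\xi=\xi_0$. Let $\theta_0=(\nu_0,\xi_0)$ be an interior point, and let $I_{\xi|\nu}$ be the efficient information for $\xi$ at $\theta_0$.

**Proposition 2.** *Suppose the model is differentiable in quadratic mean at $\theta_0$ with nonsingular information, and $\inf_{|\theta-\theta_0|>\epsilon}D(\theta)>0$ for all $\epsilon>0$. Suppose $z(s)$ and $z_0(s)$ are finite for some $s$, and the prior densities $\pi,\pi_0$ are continuous and positive at $\theta_0,\nu_0$. Then Assumptions 1 and 2 hold, the priors split with $q$ degrees of freedom, and*
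$$
\kappa(s)\to(2\pi)^{q/2}|I_{\xi|\nu}|^{-1/2}\pi(\theta_0)/\pi_0(\nu_0).
$$
*If $\sqrt n(\theta_n-\theta_0)\to(\eta_\nu,\eta_\xi)$, then $P_{\theta_n}$ is local and $\delta=\eta_\xi^\top I_{\xi|\nu}\eta_\xi$.*

Theorem 2 of Wang and Xu (2020) follows from this proposition and our Theorem 2. The deduction is given in Appendix C.

### 3.2 Mixtures with one known component

Let $p_\theta=(1-\omega)f_0+\omega f_\xi$, where $f_0>0$ and $\xi$ ranges over a neighborhood of $0$ in $\mathbb R^k$. The null hypothesis is that the density is $f_0$. Put $\psi_\xi=(f_\xi-f_0)/\sqrt{f_0}$. Suppose that $\psi_\xi=G\xi+o(|\xi|)$ in $\mathcal H$ for an injective linear map $G$, and that $\inf_{|\xi|>\epsilon}\|f_\xi-f_0\|_1>0$ for all $\epsilon>0$.

**Proposition 3.** *Let $\omega\sim\mathrm{Beta}(\alpha,\alpha')$ and $\xi$ be independent under $\Pi$, where $\xi$ has a proper density that is continuous and positive at $0$. The Wilks phenomenon holds with $q$ degrees of freedom if and only if $\alpha\ge k$ and $q=k$.*

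Wang and Xu (2020, Propositions 5 and 6) proved sufficiency for the normal location and binomial kernels, where $k=1$, under $\alpha>1$. Proposition 3 also covers a normal component with unknown mean and variance, for which the threshold is $\alpha=2$.

At $\alpha=k$ the proof gives $\kappa(s)\sim c\log s$. Consider the binomial kernel with a uniform prior on $\omega$. The condition on $D_1$ in Theorem 2(b) holds because the sample space is finite. Hence O'Hagan's choice $b=n^{-1/2}$ shifts the limit by $(2/a)\log2$, although fixed powers give $\chi^2(1)$.

### 3.3 The two-component normal mixture

Let $f_\vartheta$ be the normal density with mean and variance $\vartheta=(m,v)$. We test a normal law with unknown parameters against $(1-\omega)f_{\vartheta_1}+\omega f_{\vartheta_2}$, with all five parameters unknown.

**Proposition 4.** *Let $\pi$ and $\pi_0$ be proper, continuous, positive densities on $\mathbb R\times(0,\infty)$. Let $\Pi_0$ have density $\pi_0$. Under $\Pi$, let $\omega\sim\mathrm{Beta}(\alpha,\alpha)$, $\vartheta_1\sim\pi$ and $\vartheta_2\sim\pi$ be independent. At every normal $P_0$, the Wilks phenomenon holds with $q$ degrees of freedom if and only if $\alpha\ge1$ and $q=1$.*

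The splitting direction is the third Hermite polynomial, so the test has the local power of the skewness test. In comparison, the penalized EM-test of Chen and Li (2009) has two degrees of freedom. The threshold in $\alpha$ reflects the competition between emptying and merging components studied by Rousseau and Mengersen (2011).

**Remark 2.** Wang and Xu (2020, Section 6) suggest that using the difference in parameter counts for $q$ preserves the level when identifiability fails. This is not so in general. Here that choice is $q=3$, and for $\alpha\ge1$ the statistic then converges to $\chi^2(1)+2\log(a/b)/(a-b)$. A nominal 5% test has limiting size about 5.6% for $(a,b)=(2/3,1/3)$ and about 7.4% for $(a,b)=(4/5,1/5)$.

### 3.4 A singular null model

Let $X=(Z,Y)$, where $Z$ is uniform on $\{-1,1\}$ and $Y$ has conditional density $f(y-Z\xi)$. We test $\xi=0$, with $f$ a nuisance parameter. Suppose the true density $f_0$ is positive and has finite Fisher information for location.

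**Proposition 5.** *Let $\Pi_0$ be a proper prior on $f$ for which $h_s^0$ converges in law in $\mathcal H$. Under $\Pi$, let $f\sim\Pi_0$, and let $\xi$ be independent of $f$ with a proper density that is continuous and positive at $0$. Then the Wilks phenomenon holds with one degree of freedom.*

For normal $f_0$, the proof of Proposition 4 shows that its mixture prior is an allowed choice of $\Pi_0$ for every $\alpha>0$. When $\alpha<1$, the limit of $h_s^0$ spans an infinite-dimensional space.

## 4 Conclusion

Under Assumptions 1 and 2, the chi-squared limit of the generalized fractional Bayes factor is equivalent to an orthogonal splitting of the priors. Regular models are one case of this, and the number of degrees of freedom can differ from the parameter count.

The results are pointwise in $P_0$. The converse uses all pairs $0<b<a<1$, and we do not know whether one pair suffices. Models with non-Gaussian local limits, such as those with a density jump at an unknown location, are excluded by Assumption 2.

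# Appendices

## Appendix A Preliminary results

For a given $\theta$, put $Y_i=g_\theta(X_i)/\{2\sqrt{p_0(X_i)}\}$. Then
$$
\ell_n=2\sum_i\log(1+Y_i),\qquad \mathbb EY_i=-\|g_\theta\|^2/8,\qquad \mathbb EY_i^2=\tfrac14\int_{\{p_0>0\}}g_\theta^2\,d\mu. \tag{2}
$$
Hölder's inequality and the definition of $Q_s$ give, respectively,
$$
\mathbb Ee^{t\ell_n(\theta)}\le e^{-\min(t,1-t)\,nD(\theta)/4}\qquad(0<t\le1), \tag{3}
$$
$$
\int e^{(1-t)sD/2}\,dQ_s=z(ts)/z(s)\qquad(t>0). \tag{4}
$$
If $\|h_n\|$ is tight, so is $nD$ under $Q_n$. Then (4) with $t=2$ and the monotonicity of $z$ show that $z$ is doubling. Conversely, if $z$ is doubling, then (4) is bounded as $s\to\infty$ for each $t>0$, so $\|h_n\|$ is tight. Consequently, Assumption 1 and (1) imply that $z$ is doubling.

**Lemma 1.** *Consider finitely many local sequences whose vectors satisfy $\langle u_n^j,u_n^l\rangle\to\Gamma_{jl}$. Their log-likelihood ratios converge jointly to a normal vector with means $-\Gamma_{jj}/2$ and covariance matrix $\Gamma$.*

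*Proof.* Define $Y_i^j$ as in (2). The Lindeberg condition makes the set $\{p_0=0\}$ negligible, so $n\mathbb EY_1^jY_1^l\to\Gamma_{jl}/4$. It also gives $\max_i|Y_i^j|\to0$ and $\sum_i(Y_i^j)^2\to\Gamma_{jj}/4$ in probability. The $j$th log-likelihood ratio is therefore $2\sum_iY_i^j-\Gamma_{jj}/4+o_P(1)$. Apply (2) and the Lindeberg central limit theorem. ∎

Below, $|\cdot|$ is the norm of $\ell^2$. If $\mathcal H$ is finite-dimensional, read $\ell^2$ as $\mathbb R^{\dim\mathcal H}$.

**Lemma 2.** *Let $z$ and $z_0$ be doubling. For each $n$ let $e_{n,1},\dots,e_{n,k_0}$ be orthonormal, where $k_0\ge0$ is fixed. There are linear isometries $U_n:\ell^2\to\mathcal H$ taking the first $k_0$ coordinate vectors to these, with the following property. Every subsequence has a further subsequence for which there are probability measures $Q,Q^0$ on $\{(x,r):x\in\ell^2,\ r\ge|x|^2\}$ satisfying (i) and (ii).*

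*(i) Draw finitely many independent $\theta_i$, each from $Q_n$ or $Q_n^0$, and correspondingly draw independent $(x_i,r_i)$ from $Q$ or $Q^0$. Let $u_n$ be bounded in $\mathcal H$ with $U_n^*u_n\to u$ weakly. Then, jointly,*
$$
n\langle g_{\theta_i},g_{\theta_j}\rangle\rightsquigarrow\langle x_i,x_j\rangle\ \ (i\ne j),\qquad \sqrt n\langle g_{\theta_i},u_n\rangle\rightsquigarrow\langle x_i,u\rangle,\qquad \big(n\|g_{\theta_i}\|^2,nD(\theta_i)\big)\rightsquigarrow(r_i,r_i).
$$

*(ii) Put $d\bar Q=e^{r/2}dQ$ and $\zeta(t)=\int e^{-tr/2}d\bar Q$. There is a constant $C$ such that $\zeta(t/2)\le C\zeta(t)<\infty$ for all $t>0$. The same holds for $\bar Q^0$ and $\zeta^0$.*

*Proof.* The operator $\Sigma_n=\mathbb E(h_n\otimes h_n)+\mathbb E(h_n^0\otimes h_n^0)$ has bounded trace by (4). Compress it to the orthogonal complement of the given vectors. Continue the sequence $e_{n,j}$ with eigenvectors of the compression, in decreasing order of eigenvalue, and put $U_nx=\sum_jx_je_{n,j}$.

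Let $R_{n,k}$ be the projection onto the complement of $e_{n,1},\dots,e_{n,k}$. For $k>k_0$ and every $w\in\mathcal H$,
$$
\mathbb E\langle R_{n,k}h_n,w\rangle^2+\mathbb E\langle R_{n,k}h_n^0,w\rangle^2\le\frac{\operatorname{tr}\Sigma_n}{k-k_0}\|w\|^2. \tag{5}
$$
The pair $(U_n^*h_n,nD)$ is tight in the product space $\mathbb R^\infty\times\mathbb R$, and lies in the closed set $\{|x|^2\le r\}$. The same is true under $Q_n^0$. Let $Q,Q^0$ be limits along a common subsequence.

The parts of the inner products in (i) that involve the first $k$ coordinates converge jointly. By (5) and independence, the remainders have second moment $O(1/k)$ uniformly in $n$. Also, $nD-n\|g_\theta\|^2\to0$ in probability. This proves (i).

Boundedness of (4) at $t/2$ gives uniform integrability at $t$. Hence $\zeta(t)=\lim z(tn)/z(n)$, which proves (ii). ∎

Let $W_1,W_2,\dots$ be independent standard normal variables, and put $W(x)=\sum_jW_jx_j$. Writing $\sigma=r-|x|^2$, define
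$$
A_{n,t}=\frac{\int e^{t\ell_n}d\Pi}{z(n)}=\int e^{t\ell_n+nD/2}\,dQ_n,\qquad
Z_t=\int e^{tW(x)+t^2\sigma/2-tr/2}\,d\bar Q .
$$
The set $\{D=\infty\}$ almost surely contributes nothing to $A_{n,t}$. Define $A_{n,t}^0$ and $Z_t^0$ in the same way.

**Lemma 3.** *Suppose Assumption 2 holds, and take a subsequence as in Lemma 2. Let $P_n$ be local, with $u_n$ in the span of $e_{n,1},\dots,e_{n,k_0}$ and $U_n^*u_n\to u$.*

*For every $t>0$, the variables $1/A_{n,t}$ and $1/A_{n,t}^0$ are bounded in probability. For finitely many admissible $t$, the variables $A_{n,t}$, $A_{n,t}^0$ and the log-likelihood ratio of $P_n$ converge jointly to $Z_t$, $Z_t^0$ and $W(u)-|u|^2/2$. For these $t$, both $Z_t$ and $Z_t^0$ are finite and positive.*

*Proof.* Choose $\epsilon_n\downarrow0$ so that
$$
B_n=\Big\{\theta:\ n\int_{\{|g_\theta|>\epsilon_n\sqrt{p_0}\}}g_\theta^2\,d\mu\le\epsilon_n\Big\}
$$
has probability tending to one under $Q_n$ and $Q_n^0$. Every sequence of points of $B_n\cap\{nD\le M\}$ is local. By a subsequence argument, the normal approximation to the joint characteristic function in Lemma 1 is uniform over tuples from this set.

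Draw the $\theta_i$ of Lemma 2(i) independently of the data. Conditioning on them gives
$$
\big(\ell_n(\theta_i),nD(\theta_i)\big)_i\rightsquigarrow\big(W(x_i)+\sqrt{\sigma_i}\,\gamma_i-r_i/2,\ r_i\big)_i, \tag{6}
$$
where the $\gamma_i$ are further independent standard normal variables. This holds jointly with the asserted convergence for $P_n$.

Let $\varphi$ be bounded and continuous on $[-\infty,\infty)\times[0,\infty)$. The average of $\varphi(\ell_n,nD)$ over $k$ draws differs from its $Q_n$-integral by at most $\sup|\varphi|/\sqrt k$ in $L^2$. The same bound holds in the limit model, conditionally on $W$. Let $n\to\infty$ and then $k\to\infty$. We obtain
$$
\int\varphi(\ell_n,nD)\,dQ_n\rightsquigarrow\int\mathbb E_\gamma\,\varphi\big(W(x)+\sqrt\sigma\gamma-r/2,\ r\big)\,dQ,
$$
jointly over finitely many $\varphi$, both priors, and the log-likelihood ratio of $P_n$.

Let $\chi$ be continuous and nonincreasing, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Take $\varphi(l,r)=e^{tl+r/2}\chi(l-M)\chi(r-M)$. The resulting integrals $A_{n,t}^M\le A_{n,t}$ converge in law to variables $Z_t^M$, and $Z_t^M\uparrow Z_t>0$ as $M\to\infty$. This proves the first assertion.

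If $t$ is admissible, then for each $\epsilon>0$,
$$
\lim_{M\to\infty}\limsup_n\Pr\{A_{n,t}^M<(1-\epsilon)A_{n,t}\}=0 .
$$
Hence $A_{n,t}$ is tight, and the joint convergence passes to the untruncated integrals. ∎

**Lemma 4.** *Let $Q,Q^0$ satisfy Lemma 2(ii), and put $F(t)=2\log(Z_t/Z_t^0)+q\log t$. Suppose $\{F(a)-F(b)\}/(a-b)\sim\chi^2(q)$ for all $0<b<a<1$. Then $q$ is an integer, and there is a $q$-dimensional subspace $V\subset\ell^2$ with the following property. If $(x^0,r^0)\sim Q^0$ and $N$ is an independent standard normal vector in $V$, then*
$$
x^0\perp V\ \text{ a.s.},\qquad (x^0+N,\ r^0+|N|^2)\sim Q. \tag{7}
$$

*Proof.* For $0<t<1$ we have $\mathbb EZ_t=\zeta(t(1-t))<\infty$, and likewise for $Z_t^0$. So $F(t)$ is finite.

*Step 1: $F$ is affine.* For $t_1<t_2<t_3$, the slope of $F$ over $[t_1,t_3]$ is a strict convex combination of its slopes over $[t_1,t_2]$ and $[t_2,t_3]$. All three have the same $L^2$ norm, so they agree almost surely. Thus there are random variables $S_0$ and $S\sim\chi^2(q)$ such that $F(t)=S_0+tS$ almost surely for each $t\in(0,1)$.

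*Step 2: $S$ is quadratic in $W$.* Let $\mathcal P_2$ be the $L^2$-closure of the polynomials of degree at most two in the $W_j$. This space is closed under convergence in probability (Janson, 1997, Theorem 6.12).

Let $E_t$ denote integration against the probability measure $e^{-tr/2}d\bar Q/\zeta(t)$, and put $Y=tW(x)+t^2\sigma/2$. Then $Z_t=\zeta(t)E_te^Y$ and $E_te^{tr/4}\le C$. Given $(x,r)$, we may write $W(x)=|x|\gamma$ with $\gamma$ standard normal, and then $|Y|\le\sqrt t\,(tr+\gamma^2)$. Hence
$$
\mathbb E\,E_t\big(|Y|^ke^{|Y|}\big)=O(t^{k/2})\qquad(t\to0,\ k=1,2,3).
$$
Taylor's formula now gives
$$
\log\{Z_t/\zeta(t)\}=G_t+O_P(t^{3/2}),\qquad G_t=E_tY+\tfrac12\{E_tY^2-(E_tY)^2\},
$$
where $G_t\in\mathcal P_2$ and $G_t=O_P(\sqrt t)$. The same holds for $Z_t^0$. Therefore, for nonrandom $c_t$,
$$
S_0+tS=c_t+2(G_t-G_t^0)+O_P(t^{3/2}).
$$
Thus $S_0-c_t\to0$ in probability, so $S_0$ is constant. Dividing by $t$ exhibits $S$ as a limit in probability of elements of $\mathcal P_2$. Hence $S\in\mathcal P_2$.

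*Step 3: identification of $S$.* Diagonalizing the quadratic part gives
$$
S=q+\sum_j\big[\lambda_j\{W(v_j)^2-1\}+\beta_jW(v_j)\big],
$$
with $(v_j)$ orthonormal and $\sum_j(\lambda_j^2+\beta_j^2)<\infty$. Equating the $k$th cumulant with that of $\chi^2(q)$ yields
$$
\sum_j\lambda_j^k+\frac k4\sum_j\beta_j^2\lambda_j^{k-2}=q\qquad(k\ge2).
$$
Let $k\to\infty$ through even values. This shows that all $|\lambda_j|\le1$, that $\beta_j=0$ whenever $|\lambda_j|=1$, and that exactly $q$ indices have $|\lambda_j|=1$. The case $k=2$ forces all other coefficients to vanish. The case $k=3$ shows that the nonzero $\lambda_j$ equal 1. After relabeling, $S=\sum_{j\le q}W(v_j)^2$. Let $V$ be the span of $v_1,\dots,v_q$, and let $J$ be the projection onto $V$.

*Step 4: factorization.* Put $\tau=t(1-t)/2$. We have $\int_Ve^{tW(v)-t|v|^2/2}dv=(2\pi/t)^{q/2}e^{tS/2}$. So Step 1 becomes
$$
\int e^{tW(x)-t|x|^2/2-\tau\sigma}d\bar Q=c\int\!\!\int_Ve^{tW(x+v)-t|x|^2/2-t|v|^2/2-\tau\sigma}\,dv\,d\bar Q^0,
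$$
with a nonrandom $c>0$ that does not depend on $t$. Both sides are integrable. Multiply by $e^{iW(u)}$ and take expectations, for each $u\in\ell^2$. A finite measure on $\ell^2$ is determined by its Fourier transform. Hence, for every Borel $f\ge0$,
$$
\int f(x)e^{-\tau\sigma}d\bar Q=c\int\!\!\int_Vf(x+v)\,e^{t\langle x,v\rangle-\tau\sigma}\,dv\,d\bar Q^0. \tag{8}
$$
Take $f(x)=1_B(Jx)e^{-|x-Jx|^2}$ with $B\subset V$. The right side of (8) equals $c\int_B\Psi_t(y)\,dy$, where
$$
\Psi_t(y)=\int\exp\{t\langle Jx,y\rangle-t|Jx|^2-|x-Jx|^2-\tau\sigma\}\,d\bar Q^0 .
$$
The integrand is at most $e^{t|y|^2/2-\tau r}$, so $\Psi_t$ is finite and continuous. The left side of (8) is the same for $t=1/3$ and $t=2/3$. Therefore $\Psi_{1/3}(0)=\Psi_{2/3}(0)$, which forces $Jx=0$ for $\bar Q^0$-almost every $x$.

Now take $f(x)=1_B(x)e^{-\tau|x|^2}$ in (8), with $B\subset\ell^2$. For all $\tau\in(0,1/8]$,
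$$
\int1_B(x)e^{-\tau r}d\bar Q=c\int\!\!\int_V1_B(x+v)e^{-\tau(r+|v|^2)}\,dv\,d\bar Q^0 .
$$
By uniqueness of Laplace transforms, $\bar Q$ is the image of $c\,d\bar Q^0\,dv$ under $(x,r,v)\mapsto(x+v,r+|v|^2)$. Multiplying this identity of measures by $e^{-r/2}$ gives (7). ∎

## Appendix B Proofs in Section 2

*Proof of Proposition 1.* By Lemmas 2 and 3, $1/A_{n,t}$ is bounded in probability. It therefore suffices to show that the exceptional set contributes $o_P(1)$ to $A_{n,t}$.

Let $t<1$ and $t'=\min(t,1-t)/2$. By (3), $A_{n,t}$ has finite mean for large $n$. By (3) and (4), the expected contribution of $\{nD>M\}$ is at most
$$
\int_{\{nD>M\}}e^{(1-t')nD/2}dQ_n\le e^{-t'M/4}\,\frac{z(t'n/2)}{z(n)}. \tag{9}
$$
Since $\mathbb Ee^{\ell_n}\le1$, the expected contribution of $\{nD\le M,\ \ell_n>M_n\}$ is at most $e^{M/2-(1-t)M_n}$. Let $n\to\infty$ and then $M\to\infty$.

For $t=1$, the first set is controlled by hypothesis. When $\theta\sim Q_n$, the variable $e^{\ell_n(\theta)}$ has mean at most one, and by (6) its subsequential limits have mean one. It is thus uniformly integrable, which controls the second set. The argument for $\Pi_0$ is the same. ∎

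*Proof of Theorem 2.* Both $z$ and $z_0$ are doubling. It is enough to prove each limit along a further subsequence of any subsequence.

Let $e_{n,1},\dots,e_{n,q}$ span the range of $J_n$, and add at most one vector so that the span contains $u_n$. Apply Lemma 2, and arrange that $U_n^*u_n\to u$. Then $\sum_{j\le q}u_j^2=\delta$. Let $V$ be spanned by the first $q$ coordinate vectors.

Use Lemma 2(i) with the vectors $U_nw$, for $|w|\le1$. The definition of splitting gives $x^0\perp V$, and shows that $(\langle x,w\rangle,r)$ has the law of $(\langle x^0+N,w\rangle,r^0+|N|^2)$. By the Cramér–Wold device, (7) holds. Integrating out $N$ gives, for all $t>0$,
$$
Z_t=t^{-q/2}e^{tS/2}Z_t^0,\qquad S=\sum_{j\le q}W_j^2 .
$$
By Lemma 3, jointly over finitely many admissible $t$,
$$
2\log\mathrm{BF}_t+q\log(tn)-2\log\kappa(n)\rightsquigarrow tS. \tag{10}
$$
The convergence is joint with that of the log-likelihood ratio to $W(u)-|u|^2/2$. By Le Cam's first and third lemmas (van der Vaart, 1998, Chapter 6), $P_n^n$ is contiguous to $P_0^n$, and (10) holds under $P_n$ with $W_j$ replaced by $W_j+u_j$. Then $S\sim\chi^2(q,\delta)$, which proves (a).

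For (b), put $m=nb$. By (10) and contiguity, it suffices to prove under $P_0$, for each prior, that
$$
\frac{\int e^{b\ell_n}d\Pi}{z(m)}=\int e^{b\ell_n+mD/2}dQ_m\to1\quad\text{in probability}. \tag{11}
$$
For $b\le1/2$, (3) gives $\mathbb Ee^{b\ell_n}\le e^{-mD/4}$. As in (9), the set $\{mD>M\}$ is negligible for large $M$. On its complement, the integrand has second moment at most $e^M$. It remains to show that $b\ell_n+mD/2\to0$ in probability when $\theta\sim Q_m$.

As in Lemma 3, we may take a deterministic sequence of $\theta$ along which $mD$ is bounded, the Lindeberg condition holds at scale $m$, and $m(D_1-D/2)\to0$. Put $B=m\|g_\theta\|^2=mD+o(1)$ and $\rho(y)=y-\log(1+y)\ge0$. By (2),
$$
b\ell_n=2b\sum_iY_i-2b\sum_i\rho(Y_i)1_{\{|Y_i|\le1/2\}}-2b\sum_i\rho(Y_i)1_{\{|Y_i|>1/2\}}.
$$
The first sum, with its factor $2b$, has mean $-B/4$. The second has mean $B/4+o(1)$ by the Lindeberg condition. Both have variance $O(b)$. Since $\mathbb E\,b\ell_n=-mD_1=-B/2+o(1)$, the third sum, which is nonnegative, has mean $o(1)$. Thus $b\ell_n=-B/2+o_P(1)$, and (11) follows.

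For (c), the law of large numbers gives $e^{b\ell_n(\theta)}\to e^{-b^*D_1(\theta)}$ for each $\theta$. The convergence holds in $L^1$, because $\mathbb Ee^{2b\ell_n}\le1$. Rényi divergence is nondecreasing in its order, so $\mathbb Ee^{b\ell_n}=e^{-nbD_{1-b}}\le e^{-cD_{1-t}}$ for large $n$. Dominated convergence gives $\int e^{b\ell_n}d\Pi\to\int e^{-b^*D_1}d\Pi$ in $L^1$, and likewise for $\Pi_0$. Combine this with (10) and contiguity. ∎

*Proof of Theorem 1.* Sufficiency follows from Proposition 1 and Theorem 2(a) with $P_n=P_0$. For necessity, suppose that the Wilks phenomenon holds.

*Step 1: $z$ is doubling.* Draw $\theta\sim Q_{n/8}$ independently of the data, and put $B=n\|g_\theta\|^2\le nD$. By Assumption 2, $\max_i|Y_i|\le1/2$ with probability tending to one. On this event,
$$
\ell_n\ge2\sum_i\big(Y_i-Y_i^21_{\{|Y_i|\le1/2\}}\big).
$$
Given $\theta$, the right side has mean at least $-3B/4$ and variance at most $9B/4$. By Chebyshev's inequality, it falls below $-B-M$ with probability at most
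$$
\frac{9B/4}{(B/4+M)^2}\le\frac9{4M}.
$$
Hence the negative part of $\ell_n+nD$ is bounded in probability. By Markov's inequality, for large $M$ and $n$ we have $Q_{n/8}(\ell_n+nD\ge-M)\ge1/2$ with probability arbitrarily close to one. Since
$$
\int e^{\ell_n/16}d\Pi=z(n/8)\int e^{(\ell_n+nD)/16}dQ_{n/8},
$$
we obtain $z(n/8)/\int e^{\ell_n/16}d\Pi=O_P(1)$.

On the other hand, $\mathbb E\int e^{\ell_n/2}d\Pi=z(n/4)$. Lemma 3 and Proposition 1, applied with both priors equal to $\Pi_0$, show that $\log(A_{n,1/2}^0/A_{n,1/16}^0)$ is tight. Therefore
$$
\Lambda_{1/2,1/16}=O_P\{z(n/4)/z(n/8)\}.
$$
By hypothesis, $\log\Lambda_{1/2,1/16}$ is tight. So $z(n/8)/z(n/4)$ is bounded, and $z$ is doubling by monotonicity.

*Step 2: the priors split.* Given any subsequence, apply Lemma 2 with $k_0=0$. By Proposition 1 and Lemma 3, the hypothesis of Lemma 4 holds. Thus $q$ is an integer and (7) holds for some $V$.

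Let $J_n$ be the projection onto $U_nV$, and take $N_n=U_nN$. Lemma 2(i) and (7) give $\|J_nh_n^0\|\to0$ in probability. Hence $\|h_n^0+N_n\|^2=\|h_n^0\|^2+|N|^2+o_P(1)$.

Let $\|u_n\|\le1$. Along any further subsequence on which $U_n^*u_n$ converges weakly to some $u$, both vectors in (1) converge to the law of $(\langle x,u\rangle,\sqrt r)$ under $Q$. Weak compactness of the unit ball now gives (1) along our subsequence.

For a projection $J$ of rank $q$, let $\Delta_n(J)$ be the sum of $\mathbb E\min(1,\|Jh_n^0\|)$ and the supremum in (1). We have shown that every subsequence has a further one on which $\inf_J\Delta_n(J)\to0$. So this holds along the whole sequence, and approximate minimizers are the required projections. ∎

## Appendix C Proofs in Section 3

**Lemma 5.** *Suppose $h_s\rightsquigarrow h$ and $h_s^0\rightsquigarrow h^0$ in $\mathcal H$, and both limits vanish on $\{p_0=0\}$. Then Assumptions 1 and 2 hold, and so do the following.*

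*(i) Suppose $h$ has the law of $h^0+N$, where $N$ is independent and standard normal on a $q$-dimensional subspace almost surely orthogonal to $h^0$. Then the priors split with $q$ degrees of freedom.*

*(ii) Suppose the priors split with $q$ degrees of freedom. Then $\mathbb Ee^{-\|h\|^2/2}=2^{-q/2}\mathbb Ee^{-\|h^0\|^2/2}$. Moreover, every $(q+1)$-dimensional subspace almost surely orthogonal to $h^0$ contains a unit vector almost surely orthogonal to $h$.*

*Proof.* Tightness gives doubling. By Skorokhod's representation, we may assume almost sure convergence in norm. Then
$$
\int_{\{|h_s|>\epsilon\sqrt{sp_0}\}}h_s^2\,d\mu\le2\|h_s-h\|^2+2\int_{\{|h_s|>\epsilon\sqrt{sp_0}\}}h^2\,d\mu\to0,
$$
which gives Assumption 2. The same coupling proves (i), with $J_n$ constant.

The identity in (ii) follows from (1). For the last claim, choose unit vectors $u_n$ in the subspace with $J_nu_n=0$. By (1), $\langle h_n,u_n\rangle\to0$ in probability. Any limit point of $u_n$ has the required property. ∎

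For bounded continuous $F$ on $\mathcal H$, put $I_s(F)=\int F(\sqrt s\,g_\theta)e^{-sD/2}d\Pi$. Then $\mathbb EF(h_s)=I_s(F)/I_s(1)$. We use $D\ge\|g_\theta\|^2\ge\|p_\theta-p_0\|_1^2$ throughout. When $p_0>0$, we also use
$$
g_\theta=\frac{p_\theta-p_0}{\sqrt{p_0}}\cdot\frac{2\sqrt{p_0}}{\sqrt{p_\theta}+\sqrt{p_0}}.
$$
The last factor is at most 2. So if $\sqrt s(p_\theta-p_0)/\sqrt{p_0}\to h$ in $\mathcal H$, then $\sqrt s\,g_\theta\to h$ and $sD\to\|h\|^2$. If instead it converges almost everywhere to a finite function outside $\mathcal H$, then $sD\to\infty$ by Fatou's lemma. Below, $c$ and $C$ are positive constants that may change from line to line.

*Proof of Proposition 2.* Write $g_\theta=G(\theta-\theta_0)+o(|\theta-\theta_0|)$, where $Gx=x^\top\dot\ell_{\theta_0}\sqrt{p_0}$ and $\dot\ell_{\theta_0}$ is the score. The complement of a small ball about $\theta_0$ contributes $O(e^{-cs})$ to $I_s(F)$. Inside the ball, $D\ge c|\theta-\theta_0|^2$. Dominated convergence gives
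$$
s^{(\dim\theta)/2}I_s(F)\to\pi(\theta_0)\int F(Gx)e^{-\|Gx\|^2/2}dx .
$$
Thus $h$ is standard normal on the range of $G$, and similarly $h^0$ is standard normal on the nuisance tangent space. Apply Lemma 5(i). Taking $F=1$ gives the limit of $\kappa$. Projecting $G\eta$ off the nuisance tangent space gives $\delta$. ∎

*Deduction of Theorem 2 of Wang and Xu (2020).* First, their Assumption 1 implies differentiability in quadratic mean, by the following standard argument. Let $\sqrt n(\theta_n-\theta_0)\to\eta$, and let $\tilde p_n\propto p_0\{1+\eta^\top\dot\ell_{\theta_0}/(2\sqrt n)\}^2$. The likelihood ratios of $p_{\theta_n}$ and $\tilde p_n$ differ by $o_P(1)$ and have a limit with mean one. So the total variation distance between the two product laws tends to zero. Their affinity then tends to one, which gives $n\|\sqrt{p_{\theta_n}}-\sqrt{\tilde p_n}\|^2\to0$. Hence $\sqrt n\,g_{\theta_n}\to G\eta$.

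Their uniform expansion shows that every power with $\sqrt n$-consistent power posteriors is admissible. For their part (a), restrict both priors to a small ball about $\theta_0$. This changes $T_{a,b}$ by $o_P(1)$, also under contiguous alternatives, and Proposition 2 applies to the restricted model. For their parts (b) and (c), their Assumptions 2 and 3 supply the separation, the integrability and the expansion of $D_1$. In (c), we read $b^*$ as exceeding the integrability constants of both priors. ∎

*Proof of Proposition 3.* Let $\pi$ be the density of $\xi$, and choose $\epsilon$ so that $\pi$ is bounded on $|\xi|\le\epsilon$. The hypotheses give $\|g_\theta\|\ge c\,\omega\min(|\xi|,1)$. So the set $|\xi|>\epsilon$ contributes $O(s^{-\alpha/2})$ to $I_s(F)$, and the set $\omega>1/2$ contributes $O(s^{-k/2})$.

Let $\alpha>k$. On $|\xi|\le\epsilon$, substitute $x=\sqrt s\,\omega\xi$. The integrand of $s^{k/2}I_s(F)$ is at most $C\omega^{\alpha-k-1}(1-\omega)^{\alpha'-1}e^{-c|x|^2}$, and $\sqrt s\,g_\theta\to Gx$. Hence
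$$
s^{k/2}I_s(F)\to c\int F(Gx)e^{-\|Gx\|^2/2}dx .
$$

Let $\alpha=k$. On $\omega\le1/2$, also substitute $\omega=s^{-\beta}$, so that $|d\omega|/\omega=\log s\,d\beta$ and $\xi=xs^{\beta-1/2}$. For $0<\beta<1/2$ the integrand converges as before. For $\beta>1/2$ and $x\ne0$, it eventually vanishes. For $\beta>1$ and $s\ge e$, it is supported on $|x|\le\epsilon e^{-\beta/2}$, which gives domination. So $s^{k/2}I_s(F)/\log s$ has a limit of the same form. In both cases Lemma 5(i) and Theorem 1 apply with $q=k$. No other $q$ is possible, because changing $q$ only shifts $T_{a,b}$.

Let $\alpha<k$. On $\omega\le1/2$, substitute $\eta=\sqrt s\,\omega$. The function $\eta^{\alpha-1}e^{-c\eta^2\min(|\xi|,1)^2}\pi(\xi)$ is integrable, so
$$
s^{\alpha/2}I_s(F)\to c\int_{\{\psi_\xi\in\mathcal H\}}\int_0^\infty F(\eta\psi_\xi)e^{-\eta^2\|\psi_\xi\|^2/2}\eta^{\alpha-1}d\eta\,\pi(\xi)\,d\xi .
$$
In particular, $\mathbb Ee^{-\|h\|^2/2}=\lim z(2s)/z(s)=2^{-\alpha/2}$. If the priors split, Lemma 5(ii) gives $q=\alpha\le k-1$. It then gives a unit vector $u$ in the range of $G$ with $\langle\psi_\xi,u\rangle=0$ for almost all small $\xi$. This implies $G^*u=0$, a contradiction. By Theorem 1, the Wilks phenomenon fails. ∎

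*Proof of Proposition 4.* By an affine transformation, take $p_0=\phi$, the standard normal density, and put $\vartheta_0=(0,1)$. By symmetry, restrict to $\omega\le1/2$. Let $H_j$ be the monic Hermite polynomials and put $Lx=\sqrt\phi\sum_{j=1}^3x_jH_j/j!$. As in Proposition 2, $h^0$ is standard normal on the span of $H_1\sqrt\phi$ and $H_2\sqrt\phi$. Let $U$ be a small open ball about $\vartheta_0$.

*Step 1: both components in $U$.* Let $\bar m,\bar v$ be the mean and variance of the mixture. Put
$$
w=\omega(1-\omega),\qquad\xi=m_2-m_1,\qquad y=3(v_2-v_1)+(1-2\omega)\xi^2 .
$$
Expanding the cumulant generating function gives the third and fourth cumulants
$$
k_3=w\xi y,\qquad k_4=\tfrac13w\{y^2-2(1-w)\xi^4\}+\tfrac43(1-2\omega)\xi k_3 .
$$
Let $\epsilon_1=|\bar m|+|\bar v-1|+|k_3|$ and $\epsilon_2=w(y^2+\xi^4)$. We claim that, uniformly in $\omega$,
$$
\|g_\theta\|\ge c(\epsilon_1+\epsilon_2),\qquad
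\Big\|\frac{p_\theta-\phi}{\sqrt\phi}-L(\bar m,\bar v-1,k_3)\Big\|\le C(\epsilon_1^2+\epsilon_2). \tag{12}
$$

The eighth moments are bounded, so the Cauchy–Schwarz inequality gives $\epsilon_1+|k_4|\le C\|g_\theta\|$. Hence $R=|\xi y|+|y^2-2(1-w)\xi^4|$ satisfies $wR\le C\|g_\theta\|$. Since $\min(y^2,\xi^4)\le|y|\xi^2\le R$, we have $y^2+\xi^4\le CR$. This proves the first bound.

For the second, let $(A,B)$ be the deviation from $(\bar m,\bar v)$ of a component parameter chosen according to the mixture weights. The map $\vartheta\mapsto f_\vartheta/\sqrt\phi$ is smooth into $\mathcal H$ near $\vartheta_0$, and $\partial_vf=\frac12\partial_m^2f$. With derivatives evaluated at $(\bar m,\bar v)$,
$$
f_{\bar m+A,\bar v+B}=f+A\,\partial_mf+\tfrac12(A^2+B)\,\partial_m^2f+\tfrac16(A^3+3AB)\,\partial_m^3f+O(A^4+B^2),
$$
where the remainder is measured in $\mathcal H$ after division by $\sqrt\phi$. Now
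$$
\mathbb EA=\mathbb E(A^2+B)=0,\qquad \mathbb E(A^3+3AB)=k_3,\qquad \mathbb E(A^4+B^2)\le C\epsilon_2 .
$$
Averaging, and then expanding about $\vartheta_0$, proves (12).

*Step 2: the remaining parameters.* If $(\vartheta_1,\vartheta_2)\notin U^2$, then
$$
\|p_\theta-\phi\|_1\ge c_U\{\omega+\min(|\vartheta_1-\vartheta_0|,1)\}. \tag{13}
$$
Suppose not, and take a sequence along which the left side divided by the expression in braces tends to zero. Then $p_\theta\to\phi$ in $L^1$. A component whose weight stays away from zero is tight and uniformly integrable, so its parameter stays in a compact set. Pass to a subsequence. Linear independence of normal densities gives $\vartheta_1\to\vartheta_0$. Then $\vartheta_2\notin U$ eventually, and linear independence also forces $\omega\to0$.

Divide $p_\theta-\phi$ by $\omega+|\vartheta_1-\vartheta_0|$. Along a further subsequence,
$$
(b_1H_1+b_2H_2/2)\phi+b_0(f_{\vartheta_2}-\phi)\to0\quad\text{in }L^1
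$$
for constants $b_0,b_1,b_2$, not all zero. This is impossible if $b_0=0$. If $b_0\ne0$, then $f_{\vartheta_2}$ converges in $L^1$. Its limit is a normal density and a polynomial multiple of $\phi$, hence equals $\phi$. This contradicts $\vartheta_2\notin U$.

By (13), these parameters contribute $O(s^{-1-\alpha/2})$ to $I_s(F)$.

*Step 3: $\alpha\ge1$.* On $U^2$, substitute $x=\sqrt s(\bar m,\bar v-1,k_3)$ and $\xi=\pm s^{-\gamma}$ with $\gamma>0$. For each sign,
$$
d\vartheta_1d\vartheta_2=\frac{s^{-3/2}\log s}{3w}\,dx\,d\gamma,\qquad
\sqrt s\,\epsilon_2=ws^{1/2-4\gamma}+\frac{x_3^2}{w}s^{2\gamma-1/2}.
$$

Let $\alpha>1$ and fix $\omega$ and $x$ with $x_3\ne0$. For $1/8<\gamma<1/4$, we have $\sqrt s\,\epsilon_2\to0$. Both component parameters then tend to $\vartheta_0$, and $\sqrt s\,g_\theta\to Lx$ by (12). For $\gamma\notin[1/8,1/4]$, the integrand tends to zero by (12).

After division by $s^{-3/2}\log s$, the integrand is at most $Cw^{\alpha-2}\exp(-c|x|^2-cx_3^4s^{4\gamma-1})$. For $s\ge e$ and $\gamma\ge1/2$, we have $s^{4\gamma-1}\ge e^{2\gamma}$. Also $\int\exp(-cx_3^4e^{2\gamma})dx_3=Ce^{-\gamma/2}$. So dominated convergence applies and gives
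$$
\frac{s^{3/2}}{\log s}I_s(F)\to c\int F(Lx)e^{-\|Lx\|^2/2}dx. \tag{14}
$$

For $\alpha=1$, also substitute $\omega=s^{-\beta}$, so that $|d\omega|/w=\log s\,d\beta/(1-\omega)$. Now $\sqrt s\,g_\theta\to Lx$, and both component parameters tend to $\vartheta_0$, on the nonempty bounded open set
$$
\{\beta>0,\ \gamma>0,\ 2\gamma+\beta<1/2<4\gamma+\beta\}.
$$
Outside its closure the integrand tends to zero. The normalized integrand is at most $C\exp(-c|x|^2-cx_3^4s^{4\gamma+2\beta-1})$. This is dominated as before, with $2\gamma+\beta$ in place of $2\gamma$. Hence (14) holds with $(\log s)^2$ in place of $\log s$.

In both cases the contribution of Step 2 is negligible, and $h$ is standard normal on the range of $L$. Lemma 5(i) and Theorem 1 give the Wilks phenomenon with $q=1$, and hence with no other $q$.

*Step 4: $\alpha<1$.* By (12), the contribution of $U^2$ is at most
$$
Cs^{-1-\alpha/2}\iint_{|\xi|,|y|\le C\operatorname{diam}U}|\xi y|^{-\alpha}d\xi\,dy .
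$$
The constant does not grow as $U$ shrinks, and the integral is finite and tends to zero.

Off $U^2$, substitute $x=\sqrt s(\vartheta_1-\vartheta_0)$ and $\eta=\sqrt s\,\omega$, and use (13) for domination. Put $\psi_\vartheta=(f_\vartheta-\phi)/\sqrt\phi$. Let $s\to\infty$ and then shrink $U$. We obtain
$$
s^{1+\alpha/2}I_s(F)\to c\int_{\{\psi_\vartheta\in\mathcal H\}}F(h)e^{-\|h\|^2/2}\eta^{\alpha-1}\pi(\vartheta)\,dx\,d\eta\,d\vartheta,\qquad h=L(x_1,x_2,0)+\eta\psi_\vartheta .
$$
Suppose the priors split with $q$ degrees of freedom. By Lemma 5(ii), there is a nonzero $u=\sqrt\phi\sum_{j=3}^{q+3}c_jH_j$ with $\langle\psi_\vartheta,u\rangle=0$ for almost all $\vartheta$ near $\vartheta_0$. By continuity this holds for all such $\vartheta$. At $\vartheta=(m,1)$ it reads $\sum_jc_jm^j=0$, so $u=0$, a contradiction. By Theorem 1, the Wilks phenomenon fails for every $q$. ∎

*Proof of Proposition 5.* Let $\mu$ be the uniform law on $\{-1,1\}$ times Lebesgue measure. The maps $(\tau_\xi u)(z,y)=u(z,y-z\xi)$ form a strongly continuous unitary group on $\mathcal H$, and
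$$
g_{\xi,f}=\tau_\xi g_{0,f}+g_{\xi,f_0},\qquad g_{\xi,f_0}=\xi v+o(\xi),\qquad v(z,y)=-2z(\sqrt{f_0})'(y).
$$
The nonzero vector $v$ is orthogonal to all functions of $y$ alone, and hence to $h^0$.

Applying $\tau_{-\xi}$ gives $\|g_{\xi,f}\|=\|g_{0,f}-g_{-\xi,f_0}\|$. The part of this difference that is odd in $z$ has norm
$$
\|\sqrt{f_0}(\cdot+\xi)-\sqrt{f_0}(\cdot-\xi)\|\ge c\min(|\xi|,1).
$$
Since $\|g_{-\xi,f_0}\|\le C\min(|\xi|,1)$, the triangle inequality yields $\|g_{\xi,f}\|\ge c\{\min(|\xi|,1)+\|g_{0,f}\|\}$.

Parameters with $|\xi|+\|g_{0,f}\|>\epsilon$ therefore contribute $O(e^{-cs})$ to $I_s(F)$. This is negligible, because the doubling function $z_0$ decays at most polynomially. On the remaining set, put $x=\sqrt s\,\xi$ and write $\sqrt s\,I_s(F)/z_0(s)$ as an integral against $dx\,dQ_s^0$. The integrand is at most $C\exp\{-cx^2+(1-c)sD(0,f)/2\}$, which is uniformly integrable by (4). Under a Skorokhod representation, $\sqrt s\,g_{\xi,f}\to h^0+xv$. Hence
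$$
\sqrt s\,I_s(F)/z_0(s)\to c\int\mathbb EF(h^0+xv)\,e^{-x^2\|v\|^2/2}dx .
$$
Lemma 5(i) and Theorem 1 apply with $q=1$. ∎
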